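# Computing Random Access Expectations in DNA Storage: SETH-Tight Bounds at Low and High Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of retrieving a strand from a coded DNA pool is measured by the expected number of random reads. Wang and Yaakobi compute this expectation for a generator matrix $G\in\mathbb F_q^{k\times n}$ by enumerating the subspaces of $\mathbb F_q^k$, and they ask for faster algorithms when $q$, $k$ and $n$ are large. Let $\kappa=\min\{k,n-k\}$ and $\Lambda=\min\{\log_q(n/\kappa),\kappa/2\}$. We give an exact algorithm with running time $q^{\Lambda(\kappa-\Lambda)}e^{\kappa}\,\mathrm{poly}(n,\log q)$. Our main theorem shows that, under the Strong Exponential Time Hypothesis (SETH), the exponent $\Lambda(\kappa-\Lambda)$ cannot be reduced by any constant factor. This holds over fixed and growing fields, along every regularly growing parameter sequence in which $\kappa\to\infty$ and the rate tends to $0$ or $1$. In particular, for fixed $q$, SETH rules out time $q^{(1/4-\varepsilon)k^2}\mathrm{poly}(n)$, so subspace enumeration has the optimal exponent. The same bounds hold for the Tutte polynomial of a linear matroid and, at low rates, for the expected time to recover all strands. Without SETH, we prove that deciding whether a code beats uncoded storage on average is #P-hard over every finite field. Finally, we evaluate the large-field limit of the Wang–Yaakobi construction in every dimension $k$ with $\mathrm{poly}(k)$ arithmetic operations.

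## I. Introduction

A DNA storage system keeps its encoded strands in an unordered pool, from which a sequencer draws at random. The number of reads needed to answer a request is called the coverage depth. Bar-Lev *et al.* [2] formalized the problem of reducing it by coding. In the *random access* setting the user requests one of $k$ information strands, and in the *non-random access* setting the user requests all of them.

Uncoded storage answers a random access request after $k$ reads in expectation, and suitable codes do better [2]–[6]. For large $k$, fountain-code ensembles reach about $0.7869k$ [7], while symmetric ensembles with bounded column weights need at least $(\pi/4-o(1))k$ [8]. These analyses exploit the structure of particular families. Evaluating an arbitrary matrix exactly, as one does in an exhaustive search, has remained expensive.

Wang and Yaakobi [1] replaced the earlier sum over $2^n$ sets of columns by a sum over the subspaces of $\mathbb F_q^k$. Their algorithm is linear in $n$, but its exponent is quadratic in $k$. The first open problem in [1] asks for more efficient algorithms when all three parameters are large.

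We determine, under SETH, the optimal exponent for this problem at low and at high rates. For $n\ge2\kappa\ge 2$, and with logarithms in base 2, put
$$
\lambda=\min\Big\{\log\frac n\kappa,\ \frac\kappa2\log q\Big\},\qquad 
\Phi=\Phi(q,n,\kappa)=\lambda\Big(\kappa-\frac{\lambda}{\log q}\Big). \tag{1}
$$
Thus $2^\Phi=q^{\Lambda(\kappa-\Lambda)}$ and $\lambda\kappa/2\le\Phi\le\lambda\kappa$. When $\kappa$ and $n/\kappa$ tend to infinity regularly, in the sense of Section II, the optimal running time under SETH is $2^{(1+o(1))\Phi}$. Table I lists three cases.

**Table I.** The value of $2^\Phi$, where $\kappa$ is the smaller of the dimension and the redundancy.

| Length | Field | $2^\Phi$ |
|---|---|---|
| $n=\kappa^c$, $c>1$ | any | $\kappa^{(c-1+o(1))\kappa}$ |
| $n=q^{\alpha\kappa}$, $0<\alpha<1/2$ | fixed | $q^{(\alpha(1-\alpha)+o(1))\kappa^2}$ |
| $n\ge\kappa q^{\kappa/2}$ | any | $q^{\kappa^2/4}$ |

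The difficulty lies in obtaining the exact constant. We view a subspace as the graph of a matrix $M$ whose entries store the variables of a formula. A column of $G$ can test only the value of a single product $M\boldsymbol x$, so each clause must be readable from one such product. Storing copies of the variables would lose a constant factor in the exponent. We show that it suffices to set an arbitrarily small fraction of the entries of $M$ to zero and to store each variable once.

Section II gives definitions and earlier work, and Section III presents the algorithm. Section IV constructs the hard matrices, from which Section V derives the lower bounds. Section VI treats the symmetric construction of [1], and Section VII lists the remaining questions.

## II. Preliminaries

### A. Notations and Problem Formulation

Write $[n]=\{1,\dots,n\}$, and let $\boldsymbol e_i$ be the $i$-th unit vector. A generator matrix $G\in\mathbb F_q^{k\times n}$ has rank $k$ and may have repeated columns. Its redundancy is $n-k$. A field is specified by its characteristic and an irreducible polynomial.

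Columns are sampled uniformly with replacement. Let $\tau_i(G)$ be the number of samples until their span contains $\boldsymbol e_i$, and let $\tau(G)$ be the number until they span $\mathbb F_q^k$. The three *random access quantities* are
$$
\mathbb E[\tau_i(G)],\qquad T_{\max}(G)=\max_i\mathbb E[\tau_i(G)],\qquad T_{\rm ave}(G)=\frac1k\sum_i\mathbb E[\tau_i(G)].
$$

**Problem 1.** Determine the time needed to compute these quantities, and $\mathbb E[\tau(G)]$, as exact rational numbers.

Erase each column independently with probability $x$. Let $f_{G,\boldsymbol u}(x)$ be the probability that $\boldsymbol u$ is outside the span of the surviving columns, and let $f_G(x)$ be the probability that they do not span $\mathbb F_q^k$. These *failure polynomials* have integer coefficients, have degree at most $n$, and vanish at $0$. They satisfy
$$
\mathbb E[\tau_i(G)]=n\int_0^1\frac{f_{G,\boldsymbol e_i}(x)}{x}\,dx,\qquad 
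\mathbb E[\tau(G)]=n\int_0^1\frac{f_G(x)}x\,dx. \tag{2}
$$
To see this, read each column at the times of an independent Poisson process of rate 1. A column is unread at time $t$ with probability $x=e^{-t}$, and the expected number of reads is $n$ times the expected recovery time.

SETH [10] asserts that for every $\delta>0$ there is a $d$ such that satisfiability of $d$-CNF formulas in $N$ variables cannot be decided in time $O(2^{(1-\delta)N})$. A *$(d,\Delta)$-formula* is a CNF formula whose clauses have between $1$ and $d$ literals and whose variables each occur in at most $\Delta$ clauses. We write $\#\varphi$ for the number of satisfying assignments of $\varphi$.

**Lemma 1** (Sparsification lemma, see [11], [12]). *For all $d$ and $\eta>0$ there is a $\Delta$ such that every $d$-CNF formula in $N$ variables can be written, in time $2^{\eta N}\mathrm{poly}(N)$, as a disjunction of at most $2^{\eta N}$ $(d,\Delta)$-formulas in the same variables.*

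A sequence $(q_\kappa,n_\kappa)$ is *regular* if

- $n_\kappa$ and a description of $\mathbb F_{q_\kappa}$ are computable in time $\mathrm{poly}(\kappa)$;
- $n_\kappa/\kappa\to\infty$; and
- $\Phi_{\kappa+1}/\Phi_\kappa\to1$, where $\Phi_\kappa=\Phi(q_\kappa,n_\kappa,\kappa)$.

For example, with $q$ fixed, the lengths $n_\kappa=\kappa^2$ and $n_\kappa=q^\kappa$ give regular sequences.

### B. Related Works

Formula (2) is an integral form of the subset-counting formulas recalled in [1, Lemmas 1 and 2], the first of which is due to Gruica *et al.* [3]. The running time stated in [1] is $O(n+q^{k^2+2k})$. Since $\mathbb F_q^k$ has $q^{k^2/4+O(k)}$ subspaces, that algorithm in fact uses $O(n)+q^{k^2/4+O(k)}$ arithmetic operations. Duality and weight distributions are applied to coverage depth in [9].

Reliability polynomials and Tutte polynomials of linear matroids are known to be #P-hard to compute [13], [14], and reduction by interpolation goes back to Valiant [13]. Two fine-grained results are closest to ours. Björklund and Kaski [15] proved, under the weaker counting Exponential Time Hypothesis, that the Tutte polynomial of a linear matroid of rank $k$ on $k^{O(1)}$ points requires time $k^{\Omega(k)}$. Stephens-Davidowitz and Vaikuntanathan [16] proved under SETH that the nearest codeword and minimum distance problems require time $q^{(1-\varepsilon)k}$. The first bound leaves the constant undetermined, and neither reaches an exponent quadratic in $k$.

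Our construction uses induced matchings in nearly complete bipartite graphs. Such graphs have been used to avoid interference on shared channels [17], [18] and in coded caching [19]. Here the matchings must follow a pattern prescribed by an arbitrary sparse formula.

Our results are the following.

- An exact algorithm runs in time $e^\kappa2^\Phi\,\mathrm{poly}(n,\log q)$ (Theorem 1).
- Under SETH, the exponent $\Phi$ is optimal along regular sequences, for the random access quantities and for the Tutte polynomial. At low rates it is also optimal for $\mathbb E[\tau(G)]$ (Theorem 3 and Corollary 1).
- Deciding whether $T_{\rm ave}(G)<k$ is #P-hard over every fixed finite field (Theorem 4).
- The large-field formulas obtained in [1] for $k=3,4$ extend to all $k$ (Theorem 5).

## III. Algorithm for the Expected Number of Samples

The algorithm visits only subspaces that are spanned by columns, and it passes to the dual code when that code is smaller. The *rank profile* of a matrix lists, for all $s$ and $r$, the number of $s$-element sets of columns having rank $r$. It is equivalent, by a change of variables, to the Tutte polynomial of the column matroid.

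**Theorem 1.** *Let $G\in\mathbb F_q^{k\times n}$ be a generator matrix with $1\le k<n$, and let $\kappa=\min\{k,n-k\}$. The random access quantities, $\mathbb E[\tau(G)]$ and the rank profile of $G$ can be computed in time $e^\kappa2^{\Phi(q,n,\kappa)}\mathrm{poly}(n,\log q)$.*

**Algorithm 1** (rank profile of a matrix $A$).

1. Start with a table containing the single entry $c(\{\boldsymbol 0\},0)=1$.
2. For each column $\boldsymbol g$ of $A$, form a new table by adding every old entry $c(U,s)$ to the positions $(U,s)$ and $(U+\langle\boldsymbol g\rangle,s+1)$.
3. Sum the final entries according to $s$ and $\dim U$.

*Proof of Theorem 1.* At each stage, $c(U,s)$ counts the $s$-sets of processed columns whose span is $U$. Store subspaces in reduced echelon form in a search tree. The running time is then the number of subspaces spanned by columns, times a polynomial in the input size.

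Suppose that $A$ has $n$ columns and at most $\kappa+1$ rows, and put $L=\log_q(n/\kappa)$. The number of such subspaces of dimension $t\ge1$ is at most $\binom nt\le e^\kappa q^{Lt}$. By the usual estimate for Gaussian binomial coefficients, it is also at most $4q^{t(\kappa+1-t)}$. The maximum of $y\min\{L,\kappa-y\}$ over $0\le y\le\kappa$ is $\Phi/\log q$. Taking $y=t-1$ gives
$$
t\min\{L,\kappa+1-t\}\le L+\Phi/\log q .
$$
Hence there are at most $4ne^\kappa2^\Phi$ spanned subspaces of each dimension.

Let $G^{(i)}$ be $G$ with row $i$ deleted. For a set $S$ of columns, $\operatorname{rank}G_S-\operatorname{rank}G^{(i)}_S$ is $1$ if $\boldsymbol e_i$ lies in the span of $G_S$, and is $0$ otherwise. The rank profiles of $G$ and of the matrices $G^{(i)}$ therefore determine all the polynomials in (2).

If $k=\kappa$, apply Algorithm 1 to these matrices. Otherwise apply it to their parity-check matrices, which have at most $\kappa+1$ rows. This suffices because a matrix $A$ and its parity-check matrix $H$ satisfy
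$$
\operatorname{rank}A_S=|S|-\operatorname{rank}H+\operatorname{rank}H_{[n]\setminus S}.\qquad\blacksquare
$$

## IV. Constructions of Hard Generator Matrices

This section encodes a formula with almost $\Phi$ variables in one coefficient of a failure polynomial.

**Theorem 2.** *For all $d,\Delta$ and $\varepsilon>0$ there is a constant $C$ with the following property. Let $q$ be a prime power, $\kappa\ge C$, $n\ge C\kappa$ and $k_0\in\{\kappa-1,\kappa+1\}$. Let $\varphi$ be a $(d,\Delta)$-formula in $N\le\Phi(q,n,\kappa)/(1+\varepsilon)$ variables. In time $\mathrm{poly}(\kappa2^\lambda,\log q)$ one can construct a generator matrix $G_0\in\mathbb F_q^{k_0\times n_0}$ with $2n_0\le\kappa2^\lambda\le n$, a vector $\boldsymbol u\ne\boldsymbol 0$, an integer $W$, and nonzero integers $c,c'$ such that the coefficients of $x^{n_0-W}$ in $f_{G_0,\boldsymbol u}$ and $f_{G_0}$ are $c\cdot\#\varphi$ and $c'\cdot\#\varphi$, respectively.*

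The proof has three ingredients. The first is the Möbius inversion of Wang and Yaakobi [1], written for failure polynomials and with its inner sum evaluated. For a subspace $U$, let $\nu(U)$ be the number of columns in $U$, counted with multiplicity, and let $r(U)$ be its codimension.

**Lemma 2.** *For every generator matrix $G\in\mathbb F_q^{k\times n}$ and every $\boldsymbol u\ne\boldsymbol 0$,*
$$
f_{G,\boldsymbol u}(x)=\sum_{U\not\ni\boldsymbol u}x^{n-\nu(U)}\prod_{i=1}^{r(U)-1}(1-q^i),\qquad
f_G(x)=\sum_{U\ne\mathbb F_q^k}(-1)^{r(U)+1}q^{\binom{r(U)}2}x^{n-\nu(U)} .
$$

*Proof.* The surviving columns all lie in $U$ with probability $x^{n-\nu(U)}$. By Möbius inversion, their span equals $V$ with probability $\sum_{U\le V}\mu(U,V)x^{n-\nu(U)}$, where $\mu(U,V)=(-1)^sq^{\binom s2}$ and $s=\dim V-\dim U$. Taking $V=\mathbb F_q^k$ proves the second formula.

For the first, sum over all $V\not\ni\boldsymbol u$. Fix $U\not\ni\boldsymbol u$ of codimension $r$. Exactly $q^s{r-1\brack s}_q$ subspaces of dimension $\dim U+s$ contain $U$ and avoid $\boldsymbol u$. The $q$-binomial theorem gives
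$$
\sum_s(-1)^sq^{\binom s2+s}{r-1\brack s}_q=\prod_{i=1}^{r-1}(1-q^i).\qquad\blacksquare
$$

The second ingredient, which is the main step, places the variables in a nearly full array.

**Lemma 3.** *For all $D\ge1$ and $\eta>0$ there is a constant $C'$ with the following property. Let $\Gamma$ be a graph with $m$ vertices and maximum degree at most $D$. Suppose that $m,h,j\ge C'$ and $hj\ge(1+\eta)m$. One can compute in polynomial time an injection $v\mapsto(\rho(v),\gamma(v))$ from the vertices to $[h]\times[j]$ such that, for every edge $vw$, the cells $(\rho(v),\gamma(w))$ and $(\rho(w),\gamma(v))$ are unoccupied.*

**Example 1.** If two values $a,b$ are placed in this way and unoccupied cells hold zero, their rows and columns form the subarray $\left(\begin{smallmatrix}a&0\\0&b\end{smallmatrix}\right)$. The sum of the two columns displays both values. The same is true for any number of pairwise adjacent vertices.

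*Proof of Lemma 3.* Choose $\delta\in(0,1)$ with $(1-\delta)^3(1+\eta)\ge1+\delta$. Greedily color the edges with $s=2D$ colors so that each color class is a matching. Fix an integer $t\ge s/\delta$.

Assign to the rows *types* in $[t]^s$, as evenly as possible, and do the same for the columns. Call a pair $(\alpha,\beta)$ of types *open* if $\alpha_i\ne\beta_i$ for all $i\in[s]$. The number of open pairs is
$$
K=(t(t-1))^s\ge(1-\delta)t^{2s}.
$$
If $C'$ is large, the number of cells with any given pair of types is at least
$$
(1-\delta)^2\frac{hj}{t^{2s}}\ \ge\ (1-\delta)^3\frac{hj}K\ \ge\ (1+\delta)\frac mK. \tag{3}
$$

We assign an open pair $(\alpha(v),\beta(v))$ to each vertex at random. For each edge $vw$, of color $i$ say, independently choose a uniform ordered pair $(a,a')$ of distinct elements of $[t]$, and set
$$
(\alpha_i(v),\beta_i(v))=(a,a'),\qquad(\alpha_i(w),\beta_i(w))=(a',a). \tag{4}
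$$
A vertex with no edge of color $i$ makes its own independent choice for coordinate $i$.

Every vertex receives a uniform open pair, and two distinct nonadjacent vertices receive independent pairs. Thus the number $m_P$ of vertices receiving the open pair $P$ satisfies
$$
\mathbb E\sum_P\Big(m_P-\frac mK\Big)^2=\sum_{v,w}\Big(\Pr[v,w\text{ receive the same pair}]-\frac1K\Big)\le(D+1)m .
$$
Each event on the right depends on at most $2s$ choices. The method of conditional expectations therefore finds, in polynomial time, an outcome with $\sum_P(m_P-m/K)^2\le(D+1)m$. For large $C'$ this gives $m_P\le(1+\delta)m/K$ for every $P$.

By (3), the vertices can now be placed in distinct cells having their assigned pairs of types. If $vw$ has color $i$, then $\alpha_i(v)=\beta_i(w)$ and $\alpha_i(w)=\beta_i(v)$ by (4). The types of the two crossing cells are not open, so these cells are unoccupied. ∎

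The third ingredient packs bits into field elements with little loss, uniformly over all fields.

**Claim 1.** *For all $d$ and $\eta>0$ there is a constant $b_0$ such that, for every prime $p$, there are a positive integer $b\le b_0$, an abelian group $Y$ and sets $0\in X\subseteq X^+\subseteq Y$ with these properties.*

1. *$|X|=2^b$, $|X^+|\le2^{(1+\eta)b}$, and $X^+$ contains every sum of at most $d$ elements of $X$.*
2. *If $q$ is a power of $p$ and $\ell\log q\ge(1+\eta)^2bh$, there is an efficiently computable homomorphism $\iota:Y^h\to\mathbb F_q^\ell$ that is injective on $(X^+)^h$.*

*Proof.* Choose $b_1\ge1$ with $2^{\eta b_1}\ge d$, and put $p_0=(d2^{b_1})^{1+1/\eta}$. Choose $b_0\ge b_1$ with $2^{\eta b_0}\ge p_0$.

If $p<p_0$, take $b=b_0$ and $X^+=Y=\mathbb F_p^{\lceil b/\log p\rceil}$. Let $X$ be any subset of size $2^b$ containing $0$. Then $|Y|\le p2^b\le2^{(1+\eta)b}$, so $Y^h$ embeds $\mathbb F_p$-linearly in $\mathbb F_q^\ell$.

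If $p\ge p_0$, take $b=b_1$, $Y=\mathbb Z$, $X=\{0,\dots,2^b-1\}$ and $X^+=\{0,\dots,d2^b-1\}$. An element of $\mathbb F_p$ can hold
$$
\Big\lfloor\frac{\log p}{\log(d2^b)}\Big\rfloor\ge\frac{\log p}{(1+\eta)^2b}
$$
digits in base $d2^b$. The $\ell\log q/\log p$ coordinates of $\mathbb F_q^\ell$ over $\mathbb F_p$ therefore hold at least $h$ digits. Let $\iota$ evaluate these expansions modulo $p$. ∎

*Proof of Theorem 2.* Choose a rational $\eta>0$ with $(1+\eta)^5\le1+\varepsilon$, and apply Claim 1 to the characteristic of $\mathbb F_q$. Set
$$
h=\Big\lfloor\frac{\lambda}{(1+\eta)^3b}\Big\rfloor,\qquad 
\ell=\Big\lceil\frac{(1+\eta)^2bh}{\log q}\Big\rceil,\qquad 
j=k_0-\ell,\qquad m=\Big\lfloor\frac{hj}{1+\eta}\Big\rfloor .
$$
We have $\kappa\ge j\ge\kappa-\lambda/\log q-2\ge\kappa/2-2$. By choosing $C$ large, independently of $q$, we make $\lambda,h,j,m$ as large as needed and ensure that $bm\ge\Phi/(1+\eta)^5\ge N$.

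*Placement.* Add $bm-N$ unused variables, and divide the variables into $m$ blocks of size $b$. Identify the assignments of a block with the elements of $X$. Join two blocks when some clause meets both. This graph has maximum degree at most $b_0d\Delta$, so Lemma 3 places the blocks in an $h\times j$ array.

*Columns.* Write $\mathbb F_q^{k_0}=\mathbb F_q^j\oplus\mathbb F_q^\ell$ and $Z=\{\boldsymbol 0\}\oplus\mathbb F_q^\ell$. The matrix $G_0$ has the following groups of columns.

- For each $a\in[j]$, one group consists of the vectors $(\boldsymbol e_a,\iota(\boldsymbol y))$, where $\boldsymbol y\in X^h$ vanishes at the unoccupied cells of column $a$ of the array.
- For each clause, meeting a set $B$ of blocks, one group consists of the vectors $\big(\sum_{v\in B}\boldsymbol e_{\gamma(v)},\iota(\boldsymbol y)\big)$, where $\boldsymbol y\in(X^+)^h$ and the values $y_{\rho(v)}$, $v\in B$, lie in $X$ and satisfy the clause.

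Let $W$ be the number of groups. In addition, choose one nonzero vector from each one-dimensional subspace of $Z$, and include it $W+1$ times. We call these columns *guards*, and we let $\boldsymbol u$ be one of them. The guards and the columns $(\boldsymbol e_a,\boldsymbol 0)$ show that $G_0$ has rank $k_0$.

*Length.* We have $W\le j+\Delta N\le\kappa(1+\Delta\lambda)$. Every group has at most $2^{\lambda/(1+\eta)}$ columns, and there are at most $2q^{\ell-1}\le2\cdot2^{\lambda/(1+\eta)}$ distinct guards. For large $\lambda$ it follows that
$$
n_0\le5W2^{\lambda/(1+\eta)}\le\kappa2^{\lambda-1}.
$$
All columns can be listed within the stated time.

*Subspaces containing exactly $W$ columns.* Suppose that $\nu(U)=W$. Then $U$ contains no guard, so $U\cap Z=\{\boldsymbol 0\}$. Two columns of one group differ by a nonzero vector of $Z$. Hence $U$ contains at most one column of each group, and therefore exactly one.

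Let $(\boldsymbol e_a,\iota(\boldsymbol y^a))$, $a\in[j]$, be its columns from the groups of the first kind. Since $U\cap Z=\{\boldsymbol 0\}$, they form a basis of $U$. The array with columns $\boldsymbol y^1,\dots,\boldsymbol y^j$ vanishes at the unoccupied cells, and its other entries define an assignment of the blocks.

Consider a clause meeting the blocks $B$. The only vector of $U$ with first component $\sum_{v\in B}\boldsymbol e_{\gamma(v)}$ has second component $\iota(\boldsymbol y)$, where
$$
\boldsymbol y=\sum_{v\in B}\boldsymbol y^{\gamma(v)}\in(X^+)^h .
$$
The crossing cells are unoccupied, so $y_{\rho(v)}$ is exactly the value of block $v$ for each $v\in B$. As $\iota$ is injective on $(X^+)^h$, the subspace $U$ contains a column of this group if and only if the assignment satisfies the clause.

Conversely, each satisfying assignment defines such an array, and the resulting subspace contains one column from each group and no guard. Distinct assignments give distinct subspaces. Thus exactly $2^{bm-N}\#\varphi$ subspaces have $\nu(U)=W$. All of them have codimension $\ell$ and avoid $\boldsymbol u$. Lemma 2 now gives the theorem, with
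$$
c=2^{bm-N}\prod_{i=1}^{\ell-1}(1-q^i),\qquad c'=2^{bm-N}(-1)^{\ell+1}q^{\binom\ell2}.\qquad\blacksquare
$$

## V. Lower Bounds for Computing the Expected Number of Samples

We can now state the main result.

**Theorem 3.** *Assume SETH. Let $(q_\kappa,n_\kappa)$ be regular and let $0<\varepsilon<1$. None of the following tasks can be performed, for all $\kappa$ and all generator matrices over $\mathbb F_{q_\kappa}$ with at most $n_\kappa$ columns, in time $2^{(1-\varepsilon)\Phi_\kappa}$ times a polynomial in the input size.*

1. *For matrices of dimension $\kappa$, computing any one of $\mathbb E[\tau_i(G)]$, $T_{\max}(G)$, $T_{\rm ave}(G)$ and $\mathbb E[\tau(G)]$.*
2. *For matrices of redundancy $\kappa$, computing any one of $\mathbb E[\tau_i(G)]$, $T_{\max}(G)$ and $T_{\rm ave}(G)$.*

Along a regular sequence $e^\kappa=2^{o(\Phi_\kappa)}$, so this matches Theorem 1. To prove it, we must recover a failure polynomial from expectations while barely changing the dimension or the redundancy.

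**Lemma 4.** *Let $G_0\in\mathbb F_q^{k_0\times n_0}$ be a generator matrix and let $\boldsymbol u\ne\boldsymbol 0$. Each of the following can be done in polynomial time, using queries with at most $2n_0$ columns.*

1. *Compute $f_{G_0,\boldsymbol u}$ from an oracle for any one random access quantity in dimension $k_0+1$.*
2. *Compute $f_{G_0}$ from an oracle for $\mathbb E[\tau(G)]$ in dimension $k_0+1$.*
3. *Compute $f_{G_0,\boldsymbol u}$ from an oracle for any one random access quantity in redundancy $k_0-1$.*

*Proof.* The bilinear form $\int_0^1(1-x)g(x)g'(x)\,dx$ is positive definite on pairs of polynomials $g,g'$ of degree less than $n_0$. Hence a failure polynomial $f$ of degree at most $n_0$ can be recovered by rational linear algebra from the numbers
$$
I(f,g)=\int_0^1(1-x)\,g(x)\,\frac{f(x)}x\,dx,
$$
as $g$ runs through a basis of that space.

(1) Apply an invertible row transformation to $G_0$ and $\boldsymbol u$ so that $G_0$ contains every unit vector as a column. This does not change $f=f_{G_0,\boldsymbol u}$. For $0\le s<n_0$, append $s$ copies of $\boldsymbol u$, then a zero row, and then the column $(\boldsymbol u,1)$. Call the result $G_s$, and put $n'=n_0+s+1$.

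The new information symbol is recoverable exactly when the last column survives and the other survivors span $(\boldsymbol u,0)$. Its failure polynomial is therefore $x+(1-x)x^sf(x)$. Every old symbol has failure probability at most $x$. By (2),
$$
T_{\max}(G_s)=\mathbb E[\tau_{k_0+1}(G_s)]=n'\big(1+I(f,x^s)\big).
$$
Let $G'_s$ be obtained by replacing the last column with $(\boldsymbol 0,1)$. In neither matrix does the last column help to recover an old symbol. Consequently,
$$
T_{\rm ave}(G_s)-T_{\rm ave}(G_s')=\frac{n'}{k_0+1}\,I(f,x^s).
$$
Each of the three oracles thus determines $f$.

(2) Let $R_s$ be the $1\times s$ all-one matrix, and let $\oplus$ denote the block-diagonal sum. The failure polynomial of $G_0\oplus R_s$ is $x^s+(1-x^s)f_{G_0}(x)$. Hence
$$
\frac{\mathbb E[\tau(G_0\oplus R_s)]}{n_0+s}=\frac1s+I\big(f_{G_0},\,1+x+\dots+x^{s-1}\big),
$$
and the values $s=1,\dots,n_0$ suffice.

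(3) Let $[H\mid\boldsymbol v]$ be a full-rank parity-check matrix of the code generated by $[G_0\mid\boldsymbol u]$. It has $n_0+1-k_0$ rows. Since $\boldsymbol u\neq\boldsymbol 0$, the matrix $H$ itself has full row rank, and its redundancy is $k_0-1$.

The vector $\boldsymbol u$ lies in the span of $(G_0)_S$ exactly when some dual codeword vanishes on $[n_0]\setminus S$ and is nonzero in the last position. This holds exactly when $\boldsymbol v$ is outside the span of $H_{[n_0]\setminus S}$. Therefore
$$
f^*(x):=f_{H,\boldsymbol v}(x)=1-f_{G_0,\boldsymbol u}(1-x).
$$

After row operations, assume that $H$ contains every unit vector. For $0\le s\le n_0$, add $s$ zero rows, with corresponding unit vectors $\boldsymbol a_1,\dots,\boldsymbol a_s$, and append the columns
$$
\boldsymbol a_1+\boldsymbol v,\quad\boldsymbol a_2+\boldsymbol a_1,\quad\dots,\quad\boldsymbol a_s+\boldsymbol a_{s-1}.
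$$
The redundancy and the failure polynomials of the old symbols are unchanged. The vector $\boldsymbol a_i$ is recoverable exactly when the first $i$ new columns survive and $\boldsymbol v$ is recoverable from $H$. Its failure polynomial is $1-(1-x)^i(1-f^*(x))$.

For $s\ge1$, the last symbol thus has the largest expectation, namely
$$
(n_0+s)\Big(1+\frac12+\dots+\frac1s+I\big(f^*,(1-x)^{s-1}\big)\Big).
$$
This handles $\mathbb E[\tau_i]$ and $T_{\max}$. An oracle for $T_{\rm ave}$ gives the sum of all the expectations divided by the length. Subtracting its values for $s$ and $s-1$ gives the same expression in parentheses. ∎

*Proof of Theorem 3.* Suppose that one of the tasks has such an algorithm. Fix any $d$, and apply Lemma 1 with $\eta=\varepsilon/8$ to a $d$-CNF formula in $N$ variables. Choose the least $\kappa$ with $\Phi_\kappa\ge(1+\varepsilon/2)N$. Regularity gives $\Phi_\kappa=(1+\varepsilon/2+o(1))N$.

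For large $N$, Theorem 2 with parameter $\varepsilon/2$ applies to each of the resulting $(d,\Delta)$-formulas. Take $k_0=\kappa-1$ for part 1 and $k_0=\kappa+1$ for part 2. Lemma 4 then counts the satisfying assignments, using only matrices that the assumed algorithm accepts.

We have $\lambda\le2\Phi_\kappa/\kappa=o(N)$, $\kappa=O(N)$ and $\log q_\kappa\le\mathrm{poly}(N)$. The construction, the number and size of the queries, and the interpolation therefore contribute a factor $2^{o(N)}$. The total time is
$$
2^{\varepsilon N/8+(1-\varepsilon)(1+\varepsilon/2)N+o(N)}=O\big(2^{(1-\varepsilon/4)N}\big).
$$
The saving does not depend on $d$, which contradicts SETH. ∎

**Corollary 1.** *Assume SETH, and let $\varepsilon>0$.*

1. *For fixed $q$, none of the four quantities in Problem 1 can be computed in time $q^{(1/4-\varepsilon)k^2}\mathrm{poly}(n)$.*
2. *Both parts of Theorem 3 hold for computing the Tutte polynomial of the column matroid.*

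*Proof.* For the first assertion, take $n_\kappa=q^\kappa$. For the second, the Tutte polynomial of $G$ determines $\mathbb E[\tau(G)]$ by (2), and it is obtained from that of a parity-check matrix by exchanging the variables. ∎

For example, for a fixed field and an integer $c\ge2$, the optimal time under SETH for the Tutte polynomial of $k^c$ points in dimension $k$ is $k^{(c-1+o(1))k}$. This determines, under the stronger hypothesis, the constant in a bound of the kind proved in [15].

Our next result needs no hypothesis. Its first assertion can also be derived from Lemma 4 and the classical hardness of network reliability.

**Theorem 4.** *Over every fixed finite field, each of the four quantities in Problem 1 is #P-hard to compute, and it is #P-hard to decide whether $T_{\rm ave}(G)<k$. Hardness is under polynomial-time Turing reductions.*

*Proof.* Counting independent sets in graphs of maximum degree four is #P-hard [20], and it amounts to computing $\#\varphi$ for a $(2,4)$-formula. Apply Theorem 2 with $\varepsilon=1$, $\kappa=\Theta(N)$ and $n=C\kappa$, followed by Lemma 4. All steps take polynomial time, which proves the first assertion.

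For the second, put $\sigma(G)=kT_{\rm ave}(G)/n$. By (2), $\sigma$ is additive under $\oplus$, and $\sigma(G)$ is a multiple of $1/L$ in $[0,kn]$, where $L=\operatorname{lcm}(1,\dots,n)$. Binary search computes it if we can decide whether $\sigma(G)<\theta$ for any such multiple $\theta$.

We append blocks to $G$, adding the $\sigma$-value of each block to the threshold. Let $G'$, $k'$, $n'$ and $\theta'$ be the current matrix, dimension, length and threshold. Note that $\sigma(R_s)=1/s$.

First, the integers $L/s$, $s\in[n]$, have greatest common divisor one. The Euclidean algorithm therefore gives integers $0\le a_s<s$ with $\theta+\sum_sa_s/s\in\mathbb Z$. Append $a_s$ copies of $R_s$ for each $s$.

Next, appending $R_2$ or $R_3$ changes $2n'-5k'$ by $-1$ or $+1$, respectively. Use these blocks to reach $2n'=5k'$. Now $\theta'-2k'/5$ is a polynomially bounded multiple of $1/30$.

Finally, let $E=[\boldsymbol e_1,\boldsymbol e_1,\boldsymbol e_2,\boldsymbol e_2,\boldsymbol e_1+\boldsymbol e_2]$, the matrix of [1, Example 1]. Over every field, both of its symbols have failure polynomial $x^3+x^4-x^5$, so $\sigma(E)=23/30$. Also $\sigma(R_2\oplus R_3)=25/30$. These two blocks preserve $2n'=5k'$, and they change $\theta'-2k'/5$ by $-1/30$ and $+1/30$. We can thus reach $\theta'=2k'/5=k'^2/n'$ with polynomially many blocks. At that point,
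$$
\sigma(G)<\theta\iff\sigma(G')<k'^2/n'\iff T_{\rm ave}(G')<k'.\qquad\blacksquare
$$

**Remark 1.** These bounds concern exact values. The recovery times are at least 1 and at most the coupon collector time for $n$ coupons. Simulation and Chebyshev's inequality therefore estimate their means within relative error $\delta$, with high probability, in time $\mathrm{poly}(n,\log q,1/\delta)$.

## VI. Expected Number of Samples for Symmetric Matrices over Large Fields

The construction in [1] gives equal probability to all vectors of the same Hamming weight. Its limit as $q\to\infty$ was found there for $k=3,4$ by classifying subspaces according to their weight distributions, and larger $k$ was left open. We show that the limit can be evaluated efficiently without this classification.

Fix a rational probability vector $(p_1,\dots,p_k)$ with $p_1>0$. Let $G_q$ be a generator matrix whose random column has weight $w$ with probability $p_w$ and is uniform among the vectors of that weight. Put $\omega_a=\sum_wp_w\binom aw/\binom kw$.

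Define power series $P_{a,b}(t)$ and $Q_{a,b}(t)$, for $0\le a\le b\le k$, by $P_{a,a}=Q_{a,a}=1$ and, for $a<b$,
$$
P_{a,b}+Q_{a,b}=e^{(\omega_b-\omega_a)t}-\sum_{a<c<b}\binom{b-a}{c-a}P_{a,c}Q_{c,b}. \tag{5}
$$
Here $Q_{a,b}$ consists of the terms of the right-hand side of degree less than $b-a$, and $P_{a,b}$ consists of the remaining terms.

**Theorem 5.** *With this notation,*
$$
\lim_{q\to\infty}T_{\max}(G_q)=\sum_{c=0}^{k-1}\binom{k-1}c\int_0^\infty e^{-t}P_{0,c}(t)\,Q_{c,k}(t)\,dt,
$$
*and the right-hand side can be evaluated exactly with $\mathrm{poly}(k)$ arithmetic operations.*

*Proof.* Fix the number of samples. By the Schwartz–Zippel lemma, with probability $1-O(1/q)$ every sampled submatrix has rank equal to the size of a maximum matching in its nonzero pattern. Moreover, $\Pr[\tau_i>s]\le(1-p_1/k)^s$. By dominated convergence, we may compute the limit with the nonzero entries replaced by independent indeterminates.

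Let samples arrive as a Poisson process of rate 1, and fix a time $t$. For $A\subseteq B\subseteq[k]$, the *system $(A,B)$* consists of the samples supported in $B$ but not in $A$, restricted to the coordinates $B\setminus A$. Call it *complete* if it recovers all these coordinates, and *barren* if it recovers none. We use the following form of the Dulmage–Mendelsohn decomposition [21].

Let $C$ be the union of all sets $C'$ between $A$ and $B$ for which $(A,C')$ is complete. Then $(A,C)$ is complete. Any $s\ge1$ samples of $(C,B)$ cover more than $s$ coordinates. Otherwise, a minimal violating set would cover exactly $s$ coordinates and, by Hall's theorem, would span them, contradicting the maximality of $C$. By Hall's theorem again, the samples of $(C,B)$ remain independent after any one coordinate is deleted. Thus $(C,B)$ is barren.

It follows that $(A,B)$ recovers exactly the coordinates $C\setminus A$ if and only if $(A,C)$ is complete and $(C,B)$ is barren. For a fixed $C$ these two events are independent, since they involve disjoint classes of samples.

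Let $a=|A|<b=|B|$. A complete system has at least $b-a$ samples, and the argument above shows that a barren one has fewer. Multiply the probabilities of being complete and barren by $e^{(\omega_b-\omega_a)t}$. The resulting series have only terms of degree at least $b-a$ and less than $b-a$, respectively. Summing over $C$ shows that they satisfy (5), so they are $P_{a,b}$ and $Q_{a,b}$.

A given $c$-set is therefore the recovered set at time $t$ with probability $e^{-t}P_{0,c}Q_{c,k}$. Summing over the sets that avoid a given coordinate, and integrating over $t$, proves the formula.

By induction, $P_{a,b}$ is a linear combination of the $O(k^2)$ functions $t^se^{(\omega_c-\omega_a)t}$ with $a\le c\le b$ and $s\le b-a$. The recursion thus takes polynomially many operations. The final integrals have the form $s!/(1-\omega_c)^{s+1}$, where $\omega_c<1$. ∎

**Example 2.** Let $k=3$ and $\mu=p_2/3$, so that $\omega_1=p_1/3$ and $\omega_2=2\omega_1+\mu$. Theorem 5 gives
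$$
\frac1{1-\omega_2}+\frac{2(p_3+\mu)}{(1-\omega_1)^2}-p_3+p_3^2+6p_3\mu+6\mu^2,
$$
which is the expression optimized in the proof of [1, Theorem 1].

## VII. Conclusion

Under SETH, the time needed to evaluate a random access expectation exactly is $2^{(1+o(1))\Phi}$ along regular sequences of low or high rate. In terms of $q$ and $k$ alone, the subspace enumeration of Wang and Yaakobi already has the optimal exponent. Our results leave the following questions open.

- At a constant rate, the factor $e^\kappa$ in Theorem 1 is no longer negligible. What is the optimal exponent there?
- Part 2 of Theorem 3 does not cover $\mathbb E[\tau(G)]$. Can the time to recover all strands be computed faster at high rates?
- Does the symmetric construction admit an exact polynomial-time evaluation over a fixed field?
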